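# Why Do Weights Align With Data Under Random Labels? A Proof by Reflection

Claude

*Autonomous unpublished manuscript*

## Abstract

Maennel et al. showed that when a neural network is trained on centered Gaussian inputs with random labels, its first-layer weights have mean zero and a covariance aligned with that of the data. We give a three-paragraph proof of this theorem under the same hypotheses. Reflecting the inputs and the initial weights along one principal axis of the data changes neither their distribution nor anything the later layers see. The component of a trained weight along that axis is therefore centered and uncorrelated with the rest of the weight, which makes the axis an eigenvector of the weight covariance. The proof covers fully connected and convolutional first layers, and it allows repeated and zero eigenvalues.

## 1 Introduction

Random labels carry no information about the inputs, yet a network trained on them still adapts to the input distribution. Maennel et al. [5, Proposition 1] made this precise for Gaussian inputs: each eigenspace of the data covariance $\Sigma_x$ lies inside an eigenspace of the first-layer weight covariance $\Sigma_w$. They used this *alignment* to explain why pre-training on random labels can speed up later training.

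Their proof works with the group of all orthogonal symmetries of $\Sigma_x$. One claim shows that training preserves invariance under this group. Another derives alignment from the structure of the group and its action on the eigenspaces of $\Sigma_w$. We avoid both the group and the spectral decomposition of $\Sigma_w$ by computing $\Sigma_w v$ directly, for one data eigenvector $v$ at a time.

This note contributes the following:

- A complete proof of the alignment theorem that relies on no auxiliary lemma (Section 2.2).
- An account of which other distributions and optimizers the proof covers, with an example showing that alignment can fail for Adam and AdaGrad (Section 2.4).

Random quantities are set in bold, and $\overset{d}{=}$ denotes equality in distribution.

### 1.1 Motivating example

Suppose the inputs are drawn from $\mathcal N(0,\mathrm{diag}(4,1))$. Negate the first coordinate of every input and of every initial first-layer weight. The signs cancel in each pre-activation $w_1x_1+w_2x_2$, so training goes through the same losses and ends at $(-w_1,w_2)$ instead of $(w_1,w_2)$. The two starting configurations have the same distribution. Hence $\mathbb E[\mathbf w_1\mathbf w_2]=0$, and $\Sigma_w$ is diagonal. The general theorem needs little more than this.

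### 1.2 Related work

The theorem, and the idea of proving it by symmetry, are due to Maennel et al. [5]. Luo and Shen [4] restate the result in a study of transfer from language to vision.

The orthogonal equivariance of gradient training is well known. Ng [6] and Li et al. [3] use it for sample complexity lower bounds, and Wadia et al. [7] use it to study whitening. The chain rule verification that we use in place of the differential forms of [5] is given for fully connected layers by Warmuth et al. [8, Section 2].

Identifying an eigenvector by reflecting along it is also an old device. It proves the "transfer theorem" for isotropic tensor functions in continuum mechanics [1]. Recently, Kumar [2] applied reflections to the second moment of an invariant weight distribution on the complement of a teacher subspace. We claim neither ingredient as new. Our contribution is to show that together they give the whole theorem of [5] in a few lines.

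## 2 Covariance alignment from a reflection

### 2.1 Preliminaries

We work in the setting of [5, Section 2.1 and Appendix C]. The first layer has $M$ weight vectors in $\mathbb R^d$, which form the columns of a matrix $W$. The columns of $X\in\mathbb R^{d\times n}$ are the vectors to which these weights are applied. They are the training inputs if the layer is fully connected, and the non-overlapping patches of all training inputs if it is convolutional. The vector $\theta$ holds the biases and all later weights.

The assumptions are:

1. The columns of $\mathbf X$ are i.i.d. $\mathcal N(0,\Sigma_x)$, where $\Sigma_x$ is any positive semi-definite matrix.
2. The columns of the initial matrix $\mathbf W_0$ are i.i.d., independent of $\mathbf X$, and isotropic, meaning that their distribution is unchanged by orthogonal maps.
3. All remaining randomness, collected in $\mathbf z$, is independent of $(\mathbf X,\mathbf W_0)$. It includes the labels, the initial value of $\theta$, and the choice of mini-batches.

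The network sees $X$ and $W$ only through the inner products $A=X^TW$. The loss at step $t$ is thus some function $L_t(A,\theta,z)$, and by the chain rule its gradient in $W$ is $X\,\nabla_A L_t$. Stochastic gradient descent (SGD) therefore has the form

$$
W_{t+1}=W_t-X\,C_t(X^TW_t,\theta_t,z),\qquad \theta_{t+1}=H_t(X^TW_t,\theta_t,z), \tag{1}
$$

where $C_t=\eta_t\nabla_A L_t$, $H_t=\theta-\eta_t\nabla_\theta L_t$, and $\eta_t$ is the learning rate. We allow $C_t$ and $H_t$ to be arbitrary measurable functions. The later architecture, the loss, and the schedule are then unrestricted, as is the value that backpropagation assigns to the derivative of ReLU at zero.

Let $\mathbf w$ be a uniformly chosen column of $\mathbf W_T$ after $T$ steps, and include the index of this column in $\mathbf z$. As in [5], speaking of $\Sigma_w=\mathbb E[\mathbf w\mathbf w^T]$ presupposes that $\mathbb E\|\mathbf w\|^2<\infty$.

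**Definition 1 (Alignment [5]).** We call $\Sigma_w$ *aligned* with $\Sigma_x$ if every eigenspace of $\Sigma_x$ is contained in some eigenspace of $\Sigma_w$.

### 2.2 Alignment for Gaussian inputs

**Proposition 1 (Maennel et al. [5]).** *Under assumptions 1–3 and for any number of steps $T$, we have $\mathbb E[\mathbf w]=0$, and $\Sigma_w$ is aligned with $\Sigma_x$.*

**Proof.** Let $v$ be any unit eigenvector of $\Sigma_x$. The reflection $R=I-2vv^T$ is orthogonal and commutes with $\Sigma_x$, so $R\Sigma_xR^T=\Sigma_x$, and assumptions 1–3 give

$$
(R\mathbf X,R\mathbf W_0,\mathbf z)\overset{d}{=}(\mathbf X,\mathbf W_0,\mathbf z). \tag{2}
$$

Since $(RX)^T(RW_t)=X^TW_t$, the equations (1) remain true when $X$ and all $W_t$ are multiplied by $R$. Training from the left side of (2) therefore returns $R\mathbf w$, and so $R\mathbf w\overset{d}{=}\mathbf w$.

Write $\mathbf w=\mathbf a v+\mathbf u$ with $\mathbf a=\langle \mathbf w,v\rangle$ and $\mathbf u\perp v$. The reflection negates $\mathbf a$ and fixes $\mathbf u$, so $\mathbb E[\mathbf a]$ and $\mathbb E[\mathbf a\mathbf u]$ equal their own negatives and vanish. Hence

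$$
\langle \mathbb E[\mathbf w],v\rangle=0,\qquad \Sigma_w v=\mathbb E[\mathbf a\mathbf w]=\mathbb E[\mathbf a^2]\,v. \tag{3}
$$

The eigenvectors of $\Sigma_x$ span $\mathbb R^d$, so $\mathbb E[\mathbf w]=0$. By (3), all nonzero vectors in a given eigenspace of $\Sigma_x$ are eigenvectors of $\Sigma_w$. They share one eigenvalue, because a sum of two eigenvectors with different eigenvalues is a nonzero vector that is not an eigenvector. $\square$

Equation (3) also identifies the eigenvalue as the variance of $\mathbf w$ along $v$. This is the quantity that defines the transfer function in [5, Section 2.3].

### 2.3 Comparison with earlier arguments

The proof in [5, Appendix C] starts from $\mathcal G=\{G\in O(d): G^T\Sigma_xG=\Sigma_x\}$. To handle training, it lets $\mathcal G$ act on the joint space of inputs and parameters, and it transfers the invariance of the differential of the loss to the gradient through the Euclidean metric. To obtain alignment, it then takes five steps:

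1. Identify $\mathcal G$ with the product of the orthogonal groups of the eigenspaces $V_i$ of $\Sigma_x$.
2. Show that $\mathcal G$ preserves the eigenspaces of $\Sigma_w$.
3. Diagonalize $\Sigma_w$ to find an eigenvector that is not orthogonal to $V_i$.
4. Show that its projection onto $V_i$ stays in the same eigenspace of $\Sigma_w$.
5. Use transitivity on spheres to extend this conclusion to all of $V_i$.

The chain rule argument of [8] shortens the training part but leaves these five steps in place. One can replace steps 2–5 by Schur's lemma. That route still needs step 1, along with the facts that the $V_i$ are irreducible and pairwise non-isomorphic representations of $\mathcal G$.

In Section 2.2, the five steps give way to the observation that $\mathbf a\mathbf u$ changes sign under $R$, followed by one sentence about repeated eigenvalues.

### 2.4 Other distributions and optimizers

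Nothing in this subsection is needed for Proposition 1. Assumptions 1–3 entered the proof only through (2), so (3) holds for any unit vector $v$ whose reflection satisfies (2). This covers three further cases.

- **Correlated patches.** Suppose the columns of $\mathbf X$ are centered and jointly Gaussian, with all cross-covariances multiples of $\Sigma_x$. Conjugation by $R$ preserves each of these matrices, so Proposition 1 holds unchanged.
- **Non-Gaussian inputs.** Suppose the i.i.d. inputs have independent, symmetrically distributed coordinates in some orthonormal basis. Then (2) holds for each basis vector, so $\mathbb E[\mathbf w]=0$ and $\Sigma_w$ is diagonal in that basis.
- **Real labels.** Suppose the inputs are Gaussian and the labels are $h(\mathbf X)$, where $h(RX)=h(X)$ for the reflection along one eigenvector $v$ of $\Sigma_x$. Then (2) holds for this $v$, so it is still an eigenvector of $\Sigma_w$.

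A remark after the proof in [5] extends the result beyond plain SGD. Our proof does the same for momentum, Nesterov momentum, and weight decay (Appendix A). That remark also names AdaGrad and Adam. Their standard coordinate-wise versions are not orthogonally equivariant [3], and for them the conclusion itself can fail.

**Proposition 2.** *There is a network satisfying assumptions 1–3 with $d=2$ for which $\Sigma_w$ is not aligned with $\Sigma_x$ after one step of coordinate-wise AdaGrad or Adam.*

The reason is that the first step of either method essentially follows the signs of the input coordinates, and the covariance of these signs need not commute with $\Sigma_x$. Appendix B contains the proof.

## 3 Concluding remarks

Alignment under random labels occurs because the training process cannot distinguish the two orientations of a principal axis of the data. Applying this fact to one axis at a time proves the theorem of [5] in full.

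Like the original argument, ours does not determine the size of the eigenvalues $\mathbb E[\mathbf a^2]$. These depend on the functions $C_t$ and $H_t$, which we left arbitrary. Explaining the rising and then falling transfer function observed in [5] will therefore require more than symmetry.

## Broader impact

This note simplifies the proof of a known theoretical result. We expect its main use to be in teaching and in checking when the result applies.

## A Momentum and weight decay

Append the first-layer momentum vectors to $W$ as extra columns, initialized at zero, and put the remaining optimizer state into $\theta$. With momentum, Nesterov momentum, or weight decay, each new column is a fixed linear combination of old columns and loss gradients. The gradients are evaluated at linear combinations of old columns. The update is thus

$$
W_{t+1}=W_tB_t-X\,C_t(X^TW_t,\theta_t,z),\qquad \theta_{t+1}=H_t(X^TW_t,\theta_t,z)
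$$

for deterministic matrices $B_t$. These equations again remain true when $X$ and all $W_t$ are multiplied on the left by $R$. Identity (2) still holds, since $R$ fixes the zero columns. The proof of Proposition 1 now applies as written, with $\mathbf w$ drawn from the $M$ weight columns.

## B Proof of Proposition 2

Let $\mathbf g_1,\mathbf g_2$ be independent standard normal variables. Take one training input $\mathbf x=(\mathbf g_1,\mathbf g_1+\mathbf g_2)^T$, a uniform label $\mathbf y\in\{\pm1\}$, and one linear neuron with initial weight $\mathbf w_0\sim\mathcal N(0,I)$, all independent. Use the logistic loss $\log(1+e^{-y\langle w,x\rangle})$. Its gradient $\mathbf q$ at $\mathbf w_0$ is a positive multiple of $-\mathbf y\mathbf x$.

With accumulators initialized at zero, AdaGrad and bias-corrected Adam both take the first step

$$
\mathbf w=\mathbf w_0-\eta\,\frac{\mathbf q}{|\mathbf q|+\epsilon},
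$$

where $\eta>0$ and all operations are coordinate-wise. For $\epsilon=0$ this is almost surely $\mathbf w=\mathbf w_0+\eta\,\mathbf y\,\mathrm{sign}(\mathbf x)$, a sum of two independent centered vectors.

The coordinates of $\mathbf x$ have opposite signs exactly when $(\mathbf g_1,\mathbf g_2)$ lies in one of two sectors of angle $\pi/4$. This event has probability $1/4$, so the product of the signs has mean $1/2$. Therefore

$$
\Sigma_x=\begin{pmatrix}1&1\\1&2\end{pmatrix},\qquad
\Sigma_w=I+\eta^2\begin{pmatrix}1&1/2\\1/2&1\end{pmatrix},\qquad
\Sigma_x\Sigma_w-\Sigma_w\Sigma_x=\frac{\eta^2}{2}\begin{pmatrix}0&-1\\1&0\end{pmatrix}.
$$

Aligned matrices commute, so $\Sigma_w$ is not aligned with $\Sigma_x$.

Each coordinate of the step is bounded by $\eta$, so dominated convergence shows that $\Sigma_w$ is continuous as $\epsilon\downarrow0$. The commutator thus remains nonzero for all sufficiently small $\epsilon>0$. $\square$
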